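\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\normal}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\phat}{\widehat p}
\newcommand{\shat}{\widehat s}
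\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Sens}{\mathsf S}
\newcommand{\Hor}{\mathsf H}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\mathrm d}

\title{Reverse diffusion with an imperfect score is backward stable:\\ instance-optimal error accumulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
A diffusion model is sampled by simulating a reverse SDE with learned scores, whose errors can accumulate along the way. Giapitzakis, Moitra, Risteski and Rohatgi recently bounded this accumulation under a Poincar\'e inequality, and showed that their bound is nearly optimal in the worst case. We ask whether, on an \emph{individual} distribution, the sampler can be more sensitive to score error than is information-theoretically necessary.

We show that to first order it cannot, because it is \emph{backward stable}. Suppose the learned score has $L^2$ error $\eps$ on each unit interval of diffusion time. Then, up to initialization error and a second-order term, the sampler outputs a distribution whose \emph{exact} scores have error at most $13\eps$ on each such interval. No structural assumption on the target is needed. Consequently, up to the same terms, the sampler's error on every bounded statistic is within a universal factor of a lower bound that applies to all algorithms.

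We then determine the unavoidable amplification, which is governed by an \emph{effective horizon} of the distribution. For mixtures of $k$ components with Poincar\'e constant at most $K$, with arbitrary weights and separation, the minimax total variation error is $\Theta(\min\{1,\eps\sqrt{k+\log K}\})$ in every dimension, and the diffusion sampler attains it to first order.
\end{abstract}

\section{Introduction}\label{sec:intro}

A diffusion model stores a highly redundant description of its target. It contains one learned score function for each noise level, although a single distribution determines all of the true scores. The standard sampler makes no attempt to exploit this redundancy. It visits each noise level once, trusts the score it finds there, and never compares one level against another.

When the scores are imperfect, this looks wasteful. To mislead the sampler, errors can be chosen separately at each level. To mislead an algorithm that checks consistency, they must jointly resemble the scores of some other distribution, which is a much stronger requirement. This paper studies how much the sampler loses by not checking.

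\subsection{Background and main questions}

Let $p$ be a distribution on $\RR^d$. Let $\phat$ be the output law of the reverse SDE, run for time $T$ with a score of $L^2$ error $\eps$ and with initialization error $\eta_T$. Girsanov's theorem gives $\TV(\phat,p)\le\eta_T+\eps\sqrt T$ \cite{CCL23}. Giapitzakis, Moitra, Risteski and Rohatgi \cite{GMRR26} proved that if $p$ has Poincar\'e constant at most $K\ge1$, then
\begin{equation}\label{eq:gmrr}
\TV(\phat,p)\lesssim\eta_T+\eps\sqrt{1+\log K}+\eps^2T .
\end{equation}
They obtained the same bound for a single statistic $f$ under an $f$-conditioned Poincar\'e inequality. They also exhibited two Gaussians on which every algorithm incurs error of order $\min\{1,\eps\sqrt{\min(d,\log K)}\}$.

These results compare the sampler with the best algorithm on the hardest member of one class. They leave room for a large gap on other distributions, or on particular statistics. This motivates two questions.

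\medskip
\noindent\textbf{Question I.} Are there a distribution and a statistic for which the diffusion sampler amplifies score error much more than the best algorithm does?

\medskip
\noindent\textbf{Question II.} Which property of $p$ determines the amplification that no algorithm can avoid?

\subsection{Our contributions}

We call each time interval $[n,n+1]$ a \emph{window}. A score is \emph{$\eps$-accurate} if its squared $L^2$ error, averaged over any one window, is at most $\eps^2$. As in \cite{GMRR26}, we study the continuous-time sampler and do not treat discretization.

In numerical analysis, a method is called backward stable if it returns (nearly) the exact answer for a slightly perturbed input \cite{Hig02}. Our main result is that the diffusion sampler has this property, and that the perturbed input is the exact score of a distribution.

\begin{theorem}[Informal; see Theorem~\ref{thm:backward}]\label{thm:backward-intro}
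For any $p$ and any $\eps$-accurate score, there is a distribution $q$ with $\frac12\le q/p\le\frac32$ such that
\[\TV(\phat,q)\le\eta_T+27\eps^2T,\]
and the exact score of $q$ is $13\eps$-accurate for $p$.
\end{theorem}

Thus inconsistent errors do no more damage, to first order, than consistent ones, and no algorithm can detect consistent errors. To quantify this, consider the distributions $q$ with $\frac12\le q/p\le\frac32$ for which the exact score of $p$ is $\eps$-accurate. Let $\omega(p,f,\eps)$ be the supremum of $|\EE_qf-\EE_pf|$ over them. An algorithm that receives the score of $p$ cannot tell which of these is the target. Its worst-case error on $f$ is therefore at least $\omega/2$, even with unlimited computation. The next result answers Question~I negatively, to first order in $\eps$.

\begin{corollary}[Informal; see Theorem~\ref{thm:instance}]\label{cor:instance-intro}
For every $p$, every $\eps$-accurate score, and every $f:\RR^d\to[0,1]$,
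\[|\EE_{\phat}f-\EE_pf|\le\eta_T+9\,\omega(p,f,\eps)+27\eps^2T .\]
\end{corollary}

The term $\eps^2T$ is the same one that appears in \eqref{eq:gmrr}. It cannot be removed from either statement (Proposition~\ref{prop:second}).

\paragraph{The rate of accumulation.} Let $(Z_t)_t$ be the forward process and $f_t(y)=\EE[f(Z_0)\mid Z_t=y]$. Let $[f]_n^2$ be the variance that $f_t(Z_t)$ loses during window $n$. We show that for small $\eps$ the modulus $\omega(p,f,\eps)$ has order $\eps\sum_n[f]_n$. To answer Question~II, define the \emph{effective horizon}
\[\Hor(p):=\sum_{n\ge0}\ \sup_f\frac{[f]_n^2}{\Var_p(f)} .\]
Roughly, $\Hor(p)$ counts the windows in which some statistic loses a constant fraction of its variance.

\begin{theorem}[Informal; see Theorems~\ref{thm:instance} and~\ref{thm:horizon}]\label{thm:horizon-intro}
For every $p$, the largest unavoidable first-order error over statistics of unit variance is $\Theta(\eps\sqrt{\Hor(p)})$. Moreover,
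\[\TV(\phat,p)\lesssim\eta_T+\eps\sqrt{\Hor(p)}+\eps^2T .\]
\end{theorem}

\paragraph{Application to multimodal distributions.} For mixtures, the separation-free bound of \cite[Corollary~B.8]{GMRR26} covers statistics that have the same mean in every component. It therefore says nothing about the weights of the modes. Theorem~\ref{thm:horizon-intro} covers all statistics at once.

\begin{corollary}[Informal; see Corollary~\ref{cor:mixture}]\label{cor:mixture-intro}
Let $p$ be a mixture of $k$ distributions with Poincar\'e constant at most $K$, with any weights and any locations. Then
\[\TV(\phat,p)\lesssim\eta_T+\eps\sqrt{k+\log K}+\eps^2T .\]
\end{corollary}

\paragraph{Information-theoretic limits.} The leading term of this bound is the minimax rate.

\begin{proposition}[Informal; see Proposition~\ref{prop:minimax}]\label{prop:minimax-intro}
In every dimension, an $\eps$-accurate score identifies such a mixture up to total variation error $\Theta(\min\{1,\eps\sqrt{k+\log K}\})$.
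\end{proposition}

Already for $k=1$, this closes the gap between $\log K$ and $\min(d,\log K)$ left in \cite{GMRR26}: the full accumulation occurs on the real line. In fact, it occurs near every log-concave distribution.

\begin{proposition}[Informal; see Proposition~\ref{prop:logconcave}]\label{prop:logconcave-intro}
For every log-concave $p$ with large Poincar\'e constant $K$, there is a $q$ with $\frac12\le q/p\le\frac32$ that shares an $\eps$-accurate score with $p$ and satisfies $\TV(p,q)\gtrsim\min\{1,\eps\sqrt{\log K}\}$.
\end{proposition}

\begin{remark}[On time averaging]\label{rem:averaging}
In \cite{GMRR26} the error bound is assumed at every time, which we call \emph{uniform} accuracy. Our hypothesis is weaker, so our upper bounds apply there too. The lower bounds in Propositions~\ref{prop:minimax-intro} and~\ref{prop:logconcave-intro} are proved under uniform accuracy. Averaging does enter the conclusion of Theorem~\ref{thm:backward-intro} and the definition of $\omega$. If $\omega$ is defined with uniform accuracy, our version of Corollary~\ref{cor:instance-intro} loses an additive $O(\eps)$ and a factor $O(\sqrt{1+L})$, where $\nabla^2\log p_t\preceq LI_d$ for all $t$. One can take $L=0$ for log-concave $p$.
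\end{remark}

\paragraph{High-level intuition for proofs.} The path-space argument bounds the \emph{total} squared score error of $\phat$, summed over all windows, by $\eps^2T$. It allows all of this error to end up in a single window. We show that, to first order, an error committed in window $m$ affects the output's score in window $n$ only through a factor $O(e^{-|n-m|})$. This is an almost-orthogonality estimate in the style of Littlewood--Paley theory. It holds for every $p$ because its proof conditions on the data point, after which only Gaussian noise remains.

\subsection{Related work}

\paragraph{Propagation of score error.} The closest work is \cite{GMRR26}. We take from it the setting, the focus on posterior statistics, and the identity for the dissipation of their variance. Its adjoint estimate, combined with Cauchy--Schwarz in each window, already bounds the sampler's first-order error by $O(\eps\sum_n[f]_n)$. We add the converse, for all algorithms and all $p$, and the evaluation of this sum through $\Hor(p)$. Strasman et al.\ \cite{SCL26} prove that early errors are forgotten under a dissipativity condition. Khelifa, Turner and Venkataramanan \cite{KTV26} bound the sampler's error from below in terms of how much of the path error is observable at the endpoint. To our knowledge, neither backward stability nor instance optimality with respect to score error has been considered before.

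\paragraph{Scores and mixtures.} Qin and Risteski \cite{QR24} show that annealed score matching is statistically efficient for Gaussian mixtures, with bounds that depend on the diameter of the set of means. Dennehy et al.\ \cite{DMWC26} study how noised scores reveal mixture weights, with quantitative results in the Gaussian case. Koehler, Lee and Vuong \cite{KLV24} use the fact that a $k$-component mixture has a spectral gap on a subspace of codimension $k$, and our bound on $\Hor(p)$ adapts that idea. The windows counted by $\Hor(p)$ are related to the critical windows of Li and Chen \cite{LC24}.

\paragraph{The Gaussian channel.} The map $f\mapsto f_t$ and its relation to functional inequalities are studied in \cite{KP23,KO24,LZ26}. Our estimate concerns the interaction between two different noise levels. Its only probabilistic input is Gebelein's classical inequality \cite{Geb41}. For almost orthogonality in harmonic analysis, see \cite{Ste93}.

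\paragraph{Local moduli.} Measuring the difficulty of an instance by its hardest two-point alternative follows Donoho and Liu \cite{DL91} and Cai and Low \cite{CL15}.

\subsection{Outline}

Section~\ref{sec:prelim} gives the definitions, Sections~\ref{sec:ov1} and~\ref{sec:ov2} describe the arguments, and Section~\ref{sec:conclusion} lists open questions. Complete proofs are in the appendices. Appendix~\ref{app:orth} proves almost orthogonality. Appendices~\ref{app:backward}--\ref{app:horizon} deduce backward stability, instance optimality and the effective horizon bounds. Appendices~\ref{app:lower} and~\ref{app:second} contain the remaining lower bounds.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_{\op}$ for the Euclidean, $L^2$ and operator norms, and $x_+=\max(x,0)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. The Poincar\'e constant $C_P(\mu)$ is the least $C$ such that $\Var_\mu(h)\le C\,\EE_\mu\|\nabla h\|^2$ for all locally Lipschitz $h$.

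\subsection{Setting: the forward process and the learned sampler}

The forward process is $\dd Z_t=-Z_t\,\dd t+\sqrt2\,\dd W_t$ with $Z_0\sim p$. For any initial law $\mu$, write $\mu_t$ for the law at time $t$ and $s^\mu_t=\nabla\log\mu_t$ for the \emph{exact score}. Set
\[\lambda_t:=\frac1{e^{2t}-1},\qquad\cF_t:=\sigma(Z_u:u\ge t).\]
Thus $e^tZ_t$ equals $Z_0$ plus Gaussian noise of variance $1/\lambda_t$, and $\lambda_t/\lambda_s\le e^{-2(t-s)}$ for $0<s\le t$.

Fix an integer $T\ge1$. The process $X_u=Z_{T-u}$ solves
\begin{equation}\label{eq:reverse}
\dd X_u=\bigl(X_u+2s^p_{T-u}(X_u)\bigr)\dd u+\sqrt2\,\dd\overline W_u,
\end{equation}
where $\overline W$ is a Brownian motion for the filtration $(\cF_{T-u})_u$. The \emph{learned sampler} solves \eqref{eq:reverse} with $\shat$ in place of $s^p$, starting from a law $\nu$. Its law at time $T$ is $\phat$, and $\eta_T:=\TV(\nu,p_T)$.

\begin{definition}[Accuracy]
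For an integer $n\ge0$, let
\[\Err_n(\mu,\shat)^2:=\int_n^{n+1}\EE_{\mu_t}\|\shat_t-s^\mu_t\|^2\,\dd t .\]
The score $\shat$ is \emph{$\eps$-accurate} for $\mu$ if $\Err_n(\mu,\shat)\le\eps$ for all $n$. It is \emph{uniformly $\eps$-accurate} if the integrand is at most $\eps^2$ for all $t>0$. For the score used by the learned sampler, these conditions are required only up to time $T$.
\end{definition}

\subsection{Test statistics and the local modulus}

A \emph{mild reweighting} of $p$ is a distribution $q=(1+g)p$ with $|g|\le\frac12$ and $\EE_pg=0$.

\begin{definition}[Local modulus]
Let $\omega(p,f,\eps)$ be the supremum of $|\EE_qf-\EE_pf|$ over mild reweightings $q$ for which $s^p$ is $\eps$-accurate. Define $\omega^{\mathrm u}(p,f,\eps)$ in the same way with uniform accuracy.
\end{definition}

\begin{definition}[Sensitivity and effective horizon]
For $f\in L^2(p)$, let $f_t(y):=\EE[f(Z_0)\mid Z_t=y]$ and
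\[[f]_n^2:=\Var_{p_n}(f_n)-\Var_{p_{n+1}}(f_{n+1}),\qquad
\Sens(f):=\sum_{n\ge0}[f]_n,\qquad
\Hor(p):=\sum_{n\ge0}\ \sup_{\Var_p(f)\le1}[f]_n^2 .\]
\end{definition}

\subsection{Additional conventions}

Distributions are Borel probability measures with finite second moment, and statistics are measurable functions. In statements about $\phat$ we assume, as in \cite{GMRR26}, that $s^p$ and $\shat$ are continuous on $\RR^d\times[0,T]$ and Lipschitz in space, uniformly in time. The Lipschitz constants do not enter the bounds, and this regularity is not required of alternatives $q$. For $j\in\mathbb Z$ we set $\kappa_j:=\min\{1,e^{1-|j|}\}$, so that
\begin{equation}\label{eq:kappa}
\sum_j\kappa_j<4.2,\qquad\sum_j\sqrt{\kappa_j}<7 .
\end{equation}

\section{Technical overview I: backward stability}\label{sec:ov1}

Assume exact initialization. By Girsanov's theorem, the learned path law is the true one reweighted by a martingale $\Lambda$, so the density $\phat/p$ is $\EE[\Lambda_T\mid Z_0]$. We stop $\Lambda$ when it leaves $(\frac12,\frac32)$, which happens with probability $O(\eps^2T)$. The stopped martingale defines a mild reweighting $q=(1+g)p$, where
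\[g=\sum_m\EE[D_m\mid Z_0]\]
and $D_m$ is the martingale increment over window $m$. Each increment has $L^2$ norm $O(\eps)$. The score error of $q$ in window $n$ is comparable to $[g]_n$. So it suffices to show that conditioning on $Z_0$ moves little of $D_m$ into other windows.

\paragraph{Almost orthogonality.} There are positive operators $\Delta_n$ on $L^2(p)$ with $[f]_n^2=\langle f,\Delta_nf\rangle$. They need not be projections, and they need not commute. Nevertheless,
\begin{equation}\label{eq:orth-ov}
\|\Delta_n^{1/2}\Delta_m^{1/2}\|_{\op}\le\kappa_{n-m}.
\end{equation}
The reason is as follows. A statistic that is still visible at time $m$ is correlated with a function of the form $\EE[h(Z_m)\mid Z_0]$. Such a function can be estimated from a much cleaner observation $Z_{n+1}$: add the missing noise many times and average $h$. The estimate is unbiased, and its variance is exponentially small in $m-n$. Hence such a function loses almost no variance in window $n$.

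\section{Technical overview II: information-theoretic limits}\label{sec:ov2}

\paragraph{The hardest alternative.} Given $f$, we rescale the martingale $f_t(Z_t)$ so that its increment in each window has norm of order $\eps$. Then we stop it and condition on $Z_0$ as above. The resulting reweighting shifts the mean of $f$ by about $\eps\Sens(f)$. By \eqref{eq:orth-ov}, it changes the score by only $O(\eps)$ in each window.

\paragraph{From sensitivity to the effective horizon.} The bound $\Sens(f)^2\lesssim\Hor(p)\Var_p(f)$ would be false for general positive operators that sum to the identity. On a one-dimensional space with $\Delta_0=\dots=\Delta_{N-1}=1/N$, the horizon would be $1$ and the sensitivity $\sqrt N$. Estimate \eqref{eq:orth-ov} excludes this behavior. If a statistic fades slowly over $N$ windows, then about $N$ different statistics must each fade quickly.

For a $k$-component mixture, only about $k$ statistics survive past time $\frac12\log K$. A trace computation turns this into $\Hor(p)\le k+2+\frac12\log K$.

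\paragraph{Matching examples.} For the factor $\sqrt k$, we use $k/2$ pairs of modes that merge in different windows. For the factor $\sqrt{\log K}$, we take a Lipschitz function $\phi$ of variance about $K$ and oscillate it at geometrically spaced frequencies. Under log-concavity, each frequency loses a constant amount of variance at its own noise scale. This needs only one dimension.

\section{Conclusion}\label{sec:conclusion}

With score error measured window by window, the first-order accumulation in reverse diffusion is a property of the distribution and the statistic. An algorithm that exploits consistency across noise levels can gain at most a constant factor in this term.

Two questions remain open here. Under uniform accuracy, is the factor $\sqrt{1+L}$ of Remark~\ref{rem:averaging} needed, in particular for total variation? And which other samplers and corruption processes are backward stable?

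\appendix

\section{Almost orthogonality of noise scales}\label{app:orth}

Throughout this appendix $p$ is arbitrary. We first record two standard facts. For the first, compare \cite[Lemma~A.2]{GMRR26}.

\begin{lemma}[Dissipation]\label{lem:dissipation}
Let $f\in L^2(p)$. Then $f_t(Z_t)=\EE[f(Z_0)\mid\cF_t]$ is a continuous martingale as $t$ decreases to $0$, its variance tends to $0$ as $t\to\infty$, and for $0\le a<b$,
\[\Var_{p_a}(f_a)-\Var_{p_b}(f_b)=2\int_a^b\EE_{p_t}\|\nabla f_t\|^2\,\dd t .\]
\end{lemma}

\begin{proof}
The martingale property follows from the Markov property. For $t>0$, the function $f_t=(fp)_t/p_t$ is smooth. It\^o's formula along \eqref{eq:reverse} shows that the martingale has differential $\sqrt2\langle\nabla f_t,\dd\overline W\rangle$, and It\^o's isometry gives the identity for $a>0$. Since $Z_0=\lim_{t\to0}Z_t$, martingale convergence gives continuity at $0$ and the case $a=0$.

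If $f$ is centered and $|f|\le1$, then $\EE_{p_t}|f_t|=2\TV(((1+f)p)_t,p_t)$. This tends to $0$, because both laws converge to $\normal(0,I_d)$ in total variation. Hence the variance tends to $0$ for bounded $f$, and by density for all $f\in L^2(p)$.
\end{proof}

\begin{lemma}[Scores of a reweighting]\label{lem:reweight}
If $q=(1+g)p$ is a mild reweighting, then $\EE_{q_t}\|s^q_t-s^p_t\|^2\le2\EE_{p_t}\|\nabla g_t\|^2$ for $t>0$, and
\[\tfrac13[g]_n^2\le\Err_n(q,s^p)^2\le[g]_n^2,\qquad\tfrac29[g]_n^2\le\Err_n(p,s^q)^2\le2[g]_n^2 .\]
\end{lemma}

\begin{proof}
We have $q_t=(1+g_t)p_t$ with $|g_t|\le\frac12$, so $s^q_t-s^p_t=\nabla g_t/(1+g_t)$. Integrate its squared norm against $q_t$ or $p_t$ and apply Lemma~\ref{lem:dissipation}.
\end{proof}

\paragraph{Notation.} Define $Q_t:L^2(p_t)\to L^2(p)$ by $Q_th(x)=\EE[h(Z_t)\mid Z_0=x]$. Its adjoint is $f\mapsto f_t$. Let
\[B_t:=Q_tQ_t^*,\qquad\Delta_n:=B_n-B_{n+1}.\]
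Then $\langle f,B_tf\rangle=\EE_{p_t}f_t^2$, so the positive operators $B_t$ decrease from $B_0=I$. Moreover,
\[\langle f,(I-B_t)f\rangle=\EE\Var(f(Z_0)\mid Z_t),\qquad[f]_n=\|\Delta_n^{1/2}f\|_2 .\]
In particular, $[\,\cdot\,]_n$ is a seminorm. By Lemma~\ref{lem:dissipation}, $\sum_n\Delta_nf=f-\EE_pf$ in $L^2(p)$. Therefore
\begin{equation}\label{eq:parseval}
\Var_p(f)=\sum_n[f]_n^2,\qquad|\Cov_p(f,g)|\le\sum_n[f]_n[g]_n .
\end{equation}

\begin{lemma}[Coarse statistics are determined by fine observations]\label{lem:coarse}
For $0<s<t$ and $h\in L^2(p_t)$,
\[\EE\Var\bigl(Q_th(Z_0)\mid Z_s\bigr)\le\frac{\lambda_t}{\lambda_s}\,\|h\|_2^2 .\]
\end{lemma}

\begin{proof}
Let $U:=\EE[h(Z_t)\mid Z_s]$. By the Markov property, $U=\EE[h(Z_t)\mid Z_s,Z_0]$, so $\EE[U\mid Z_0]=Q_th(Z_0)$.

Now condition on $Z_0$. The vectors $G=\sqrt{\lambda_s}(e^sZ_s-Z_0)$ and $G'=\sqrt{\lambda_t}(e^tZ_t-Z_0)$ are standard and jointly Gaussian, with cross-covariance $\rho I_d$, where $\rho^2=\lambda_t/\lambda_s$. Gebelein's inequality states that $\Var(\EE[\psi(G')\mid G])\le\rho^2\Var(\psi(G'))$ for all square-integrable $\psi$. (Conditioning multiplies Hermite polynomials of degree $j$ by $\rho^j$.) Hence
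\[\EE\bigl(U-Q_th(Z_0)\bigr)^2=\EE\Var(U\mid Z_0)\le\rho^2\,\EE\Var(h(Z_t)\mid Z_0)\le\rho^2\|h\|_2^2 .\]
Since $U$ is a function of $Z_s$, the left side is at least $\EE\Var(Q_th(Z_0)\mid Z_s)$.
\end{proof}

\begin{lemma}[Almost orthogonality]\label{lem:orth}
For all $m,n\ge0$, $\|\Delta_n^{1/2}\Delta_m^{1/2}\|_{\op}\le\kappa_{n-m}$.
\end{lemma}

\begin{proof}
Each $\Delta_n$ is a contraction, so by symmetry we may assume $m\ge n+2$. For positive operators $A$ and $B$,
\[\|A^{1/2}B^{1/2}\|_{\op}^2=\|A^{1/2}BA^{1/2}\|_{\op}=\|B^{1/2}AB^{1/2}\|_{\op},\]
so this quantity is monotone in each of them. We have $\Delta_n\preceq I-B_{n+1}$ and $\Delta_m\preceq B_m=Q_mQ_m^*$. Lemma~\ref{lem:coarse} then gives
\[\|\Delta_n^{1/2}\Delta_m^{1/2}\|_{\op}^2\le\|(I-B_{n+1})^{1/2}Q_m\|_{\op}^2\le\frac{\lambda_m}{\lambda_{n+1}}\le e^{-2(m-n-1)}.\qedhere\]
\end{proof}

Call a square-integrable random variable $D$ an \emph{increment in window $m$} if it is $\cF_m$-measurable and $\EE[D\mid\cF_{m+1}]=0$.

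\begin{lemma}[Increments stay near their window]\label{lem:project}
Let $D$ be an increment in window $m$, and let $g(Z_0)=\EE[D\mid Z_0]$. Then $[g]_n\le\kappa_{n-m}\|D\|_2$ for all $n$.
\end{lemma}

\begin{proof}
For any $f\in L^2(p)$,
\[\langle g,f\rangle=\EE[Df(Z_0)]=\EE\bigl[D\,(f_m(Z_m)-f_{m+1}(Z_{m+1}))\bigr]\le\|D\|_2\,[f]_m .\]
Take $f=\Delta_ng$. The left side becomes $[g]_n^2$. By Lemma~\ref{lem:orth}, $[f]_m=\|\Delta_m^{1/2}\Delta_n^{1/2}\Delta_n^{1/2}g\|_2\le\kappa_{n-m}[g]_n$.
\end{proof}

\section{Backward stability of the learned SDE}\label{app:backward}

The formal version of Theorem~\ref{thm:backward-intro} allows a different error in each window.

\begin{theorem}\label{thm:backward}
Suppose $\eps_m:=\Err_m(p,\shat)$ is finite for $0\le m<T$. There is a mild reweighting $q=(1+g)p$ such that
\[\TV(\phat,q)\le\eta_T+27\sum_{m<T}\eps_m^2\]
and, for every $n\ge0$,
\begin{equation}\label{eq:backward}
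\Err_n(p,s^q)\le\sqrt2\,[g]_n\le3\sum_{m<T}\kappa_{n-m}\,\eps_m .
\end{equation}
In particular, if $\shat$ is $\eps$-accurate for $p$, then $[g]_n\le9\eps$ for all $n$, and $s^q$ is $13\eps$-accurate for $p$.
\end{theorem}

\begin{proof}
By data processing, replacing $\nu$ with $p_T$ changes $\phat$ by at most $\eta_T$ in total variation. So assume $\nu=p_T$. Let $\zeta_u:=(\shat_{T-u}-s^p_{T-u})(X_u)$ and
\[\Lambda_u:=\exp\Bigl(\sqrt2\int_0^u\langle\zeta_v,\dd\overline W_v\rangle-\int_0^u\|\zeta_v\|^2\,\dd v\Bigr).\]
Both drifts are uniformly Lipschitz and $\EE\int_0^T\|\zeta_u\|^2\dd u<\infty$. By Girsanov's theorem (see \cite[Lemma~G.12]{GMRR26} and its proof), the learned path law has density $\Lambda_T$ with respect to the true one. Thus $\Lambda$ is a continuous martingale, and $\phat$ has density $\EE[\Lambda_T\mid Z_0]$ with respect to $p$.

Let $\tau:=\min\{T,\inf\{u:|\Lambda_u-1|=\frac12\}\}$, and define $g(Z_0):=\EE[\Lambda_\tau-1\mid Z_0]$. Then $q=(1+g)p$ is a mild reweighting. We have $\Lambda_\tau-1=\sum_{m<T}D_m$, where
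\[D_m:=\Lambda_{\tau\wedge(T-m)}-\Lambda_{\tau\wedge(T-m-1)}\]
is an increment in window $m$. Since $\dd\Lambda=\sqrt2\Lambda\langle\zeta,\dd\overline W\rangle$ and $\Lambda\le\frac32$ up to time $\tau$, It\^o's isometry gives $\EE D_m^2\le\frac92\eps_m^2$. Lemmas~\ref{lem:project} and~\ref{lem:reweight} now give \eqref{eq:backward}.

Next let $E=\{\tau<T\}$. By Chebyshev's inequality, $\PP(E)\le4\EE(\Lambda_\tau-1)^2\le18\sum_m\eps_m^2$. Outside $E$ we have $\Lambda_T=\Lambda_\tau$, and optional stopping gives $\EE[\Lambda_T\mathbf 1_E]=\EE[\Lambda_\tau\mathbf 1_E]$. Therefore
\[\TV(\phat,q)\le\tfrac12\EE|\Lambda_T-\Lambda_\tau|\le\EE[\Lambda_\tau\mathbf 1_E]\le\tfrac32\PP(E)\le27\sum_m\eps_m^2 .\]
The last assertion follows from \eqref{eq:kappa}.
\end{proof}

\section{Instance optimality}\label{app:instance}

We now prove Corollary~\ref{cor:instance-intro} and evaluate the local modulus. For $L\ge0$, call $p$ \emph{$L$-semi-log-concave} if, for every $t\ge0$, $p_t$ has a density and $p_t(x)e^{-L\|x\|^2/2}$ is log-concave. Convolution preserves log-concavity, so every log-concave density is $0$-semi-log-concave.

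\begin{theorem}\label{thm:instance}
Let $f:\RR^d\to[0,1]$ and $\eps>0$.
\begin{enumerate}
\item[(a)] If $\shat$ is $\eps$-accurate for $p$, then $|\EE_{\phat}f-\EE_pf|\le\eta_T+9\,\omega(p,f,\eps)+27\eps^2T$.
\item[(b)] For every $p$,
\[\frac\eps5\sum_{n\ge0}\Bigl([f]_n-\frac\eps5\Bigr)_+\le\omega(p,f,\eps)\le\sqrt3\,\eps\,\Sens(f).\]
In particular, as $\eps\to0$, all limit points of $\omega/\eps$ lie in $[\Sens(f)/5,\sqrt3\,\Sens(f)]$.
\item[(c)] If $\shat$ is $\eps$-accurate for $p$, and $p$ is $L$-semi-log-concave, then
\[|\EE_{\phat}f-\EE_pf|\lesssim\eta_T+\sqrt{1+L}\;\omega^{\mathrm u}(p,f,\eps)+\eps+\eps^2T .\]
\end{enumerate}
\end{theorem}

The lower bounds on $\omega$ and $\omega^{\mathrm u}$ come from a single construction.

\begin{lemma}[The hardest alternative]\label{lem:alternative}
Let $f:\RR^d\to[0,1]$, let $S$ be a finite set of windows, and let $\delta>0$. There is a mild reweighting $q$ for which $s^p$ is $5\delta$-accurate and
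\[\EE_qf-\EE_pf\ge\delta\sum_{m\in S}[f]_m-\delta^2|S| .\]
If $p$ is $L$-semi-log-concave and $0\notin S$, then $s^p$ is also uniformly $20\sqrt{1+L}\,\delta$-accurate for $q$.
\end{lemma}

\begin{proof}
Discarding the windows with $[f]_m=0$ only increases the claimed lower bound, so assume there are none. Write $F_t=f_t(Z_t)$ and
\[M_t:=\sum_{m\in S}\frac\delta{[f]_m}\bigl(F_{t\vee m}-F_{t\vee(m+1)}\bigr).\]
This is a continuous martingale as $t$ decreases, and it vanishes for large $t$. Its increment in each window of $S$ has norm $\delta$, and $\EE[f(Z_0)M_0]=\delta\sum_{m\in S}[f]_m$.

Let $M'$ be $M$ stopped when $|M|$ first reaches $\frac12$, and let $D_m:=M'_m-M'_{m+1}$. Stopping can only reduce quadratic variation, so $\|D_m\|_2\le\delta$ for $m\in S$, and $D_m=0$ otherwise. Define $g(Z_0):=\EE[M'_0\mid Z_0]$ and $q:=(1+g)p$, a mild reweighting. Lemma~\ref{lem:project} gives $[g]_n\le5\delta$ for all $n$, and accuracy follows from Lemma~\ref{lem:reweight}.

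The remainder $R:=M_0-M'_0$ is centered, with $\EE R^2\le\delta^2|S|$ and $\PP(R\ne0)\le4\EE(M'_0)^2\le4\delta^2|S|$. Since $|f-\frac12|\le\frac12$, Cauchy--Schwarz gives $|\EE[f(Z_0)R]|\le\frac12\EE|R|\le\delta^2|S|$. The lower bound follows, because $\EE_qf-\EE_pf=\EE[f(Z_0)M'_0]$.

\emph{Uniform accuracy.} Let $0<a\le t$ with $\lambda_a>L$. The law of $Z_{t-a}$ given $Z_t=y$ has density proportional to
\[p_{t-a}(x)\exp\Bigl(-\tfrac12\lambda_a\|x\|^2+\sqrt{\lambda_a(1+\lambda_a)}\,\langle x,y\rangle\Bigr).\]
It is $(\lambda_a-L)$-strongly log-concave. By the Brascamp--Lieb inequality \cite{BGL14}, its Poincar\'e constant, and hence the operator norm of its covariance, is at most $1/(\lambda_a-L)$. For any $h\in L^2(p)$, differentiating in $y$ gives
\[\nabla h_t(y)=\sqrt{\lambda_a(1+\lambda_a)}\,\Cov\bigl(h_{t-a}(Z_{t-a}),Z_{t-a}\mid Z_t=y\bigr).\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:pointwise}
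\EE_{p_t}\|\nabla h_t\|^2\le\frac{\lambda_a(1+\lambda_a)}{\lambda_a-L}\bigl(\Var_{p_{t-a}}(h_{t-a})-\Var_{p_t}(h_t)\bigr).
\end{equation}
Define $a_0<1$ by $\lambda_{a_0}=2L+1$, and take $h=g$.

If $t\ge a_0$, use $a=a_0$. The interval $[t-a_0,t]$ lies within two windows, so $\EE_{p_t}\|\nabla g_t\|^2\le4(1+L)\cdot2(5\delta)^2=200(1+L)\delta^2$.

If $t<a_0$, use $a=t$, so that the prefactor is at most $4\lambda_t$. By the Markov property, $\EE[D_m\mid Z_0]=Q_m\psi_m(Z_0)$, where $\psi_m(Z_m)=\EE[D_m\mid Z_m]$ has norm at most $\delta$. Every $m\in S$ satisfies $m\ge1>t$, so Lemma~\ref{lem:coarse} and the triangle inequality give
\[\EE_{p_t}\|\nabla g_t\|^2\le4\lambda_t\Bigl(\delta\sum_{m\ge1}\sqrt{\lambda_m/\lambda_t}\Bigr)^2\le4\delta^2 .\]
In both cases, Lemma~\ref{lem:reweight} bounds the squared score error by $400(1+L)\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
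(a) Let $g$ be given by Theorem~\ref{thm:backward}, so that $[g]_n\le9\eps$. By Lemma~\ref{lem:reweight}, $s^p$ is $\eps$-accurate for $(1+g/9)p$. Hence $|\EE_p[fg]|\le9\omega$. Adding the bound on $\TV(\phat,(1+g)p)$ proves the claim.

(b) For the lower bound, apply Lemma~\ref{lem:alternative} with $\delta=\eps/5$ and $S=\{n:[f]_n>\delta\}$, which is finite by \eqref{eq:parseval}. For the upper bound, suppose $s^p$ is $\eps$-accurate for a mild reweighting $(1+g)p$. Then $[g]_n\le\sqrt3\eps$ by Lemma~\ref{lem:reweight}, and \eqref{eq:parseval} applies.

(c) Take $g$ from Theorem~\ref{thm:backward} again. By \eqref{eq:backward}, $[g]_n\lesssim\eps\min\{1,e^{T-n}\}$. Since $[f]_n\le\frac12$, \eqref{eq:parseval} gives $|\EE_p[fg]|\lesssim\eps+\eps\sum_{n=1}^T[f]_n$. Apply Lemma~\ref{lem:alternative} with $S=\{1,\dots,T\}$ and $\delta=\eps/(20\sqrt{1+L})$. It gives $\sum_{n=1}^T[f]_n\le\omega^{\mathrm u}/\delta+\delta T$, which proves the claim.
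\end{proof}

\section{The effective horizon}\label{app:horizon}

Theorem~\ref{thm:horizon-intro} follows from Theorem~\ref{thm:instance}(b) and the first two parts of the next result. The third part extends the two-point bound of \cite[Lemma~D.2]{GMRR26} to arbitrary pairs of distributions, by a different argument.

\begin{theorem}\label{thm:horizon}
Let $p$ be any distribution.
\begin{enumerate}
\item[(a)] Every $f\in L^2(p)$ satisfies $\Sens(f)\le7\sqrt{\Hor(p)\Var_p(f)}$. Conversely, if $\Sens(f)\le A\sqrt{\Var_p(f)}$ for all bounded $f$, then $A^2\ge\Hor(p)$.
\item[(b)] If $\shat$ is $\eps$-accurate for $p$, then $\TV(\phat,p)\le\eta_T+32\eps\sqrt{\Hor(p)}+27\eps^2T$.
\item[(c)] If some score on $(0,\infty)$ is $\eps$-accurate for both $p$ and $q$, then $\TV(p,q)\le10\eps\sqrt{\Hor(\frac{p+q}2)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $b_n:=\|\Delta_n\|_{\op}^{1/2}$ for $n\ge0$ and $b_n:=0$ for $n<0$, so that $\Hor(p)=\sum_nb_n^2$. The norm of $\Delta_n^{1/2}\Delta_m^{1/2}$ is at most $b_nb_m$, and it is at most $\kappa_{n-m}$ by Lemma~\ref{lem:orth}. It is therefore at most their geometric mean. Expanding $f-\EE_pf=\sum_m\Delta_mf$ gives $[f]_n\le\sum_m\sqrt{\kappa_{n-m}b_nb_m}\,[f]_m$. Sum over $n=m+j$ and apply Cauchy--Schwarz twice:
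\[\Sens(f)\le\sum_j\sqrt{\kappa_j}\Bigl(\sum_mb_{m+j}b_m\Bigr)^{1/2}\Bigl(\sum_m[f]_m^2\Bigr)^{1/2}\le7\sqrt{\Hor(p)\Var_p(f)} .\]

For the converse, take bounded functions $u^{(0)},\dots,u^{(N)}$ of variance at most $1$, and let $\beta_n:=[u^{(n)}]_n$. Let $f_\xi:=\sum_n\xi_n\beta_nu^{(n)}$, where the $\xi_n$ are independent uniform signs. Then $\EE_\xi\Var_p(f_\xi)\le\sum_n\beta_n^2$. By convexity of seminorms,
\begin{equation}\label{eq:signs}
\EE_\xi[f_\xi]_n=\EE_\xi[\xi_nf_\xi]_n\ge[\,\EE_\xi(\xi_nf_\xi)\,]_n ,
\end{equation}
and the right side equals $\beta_n^2$. Thus $\sum_n\beta_n^2\le A(\sum_n\beta_n^2)^{1/2}$. Bounded functions are dense, so we may let $\beta_n\to b_n$ and then $N\to\infty$.

(b) For any $g\in L^2(p)$, \eqref{eq:parseval} gives $\Var_p(g)\le\Sens(g)\sup_n[g]_n$. With (a), this yields
\begin{equation}\label{eq:multiscale}
\sqrt{\Var_p(g)}\le7\sqrt{\Hor(p)}\,\sup_n[g]_n .
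\end{equation}
Apply this to the function $g$ of Theorem~\ref{thm:backward}, and use $\TV((1+g)p,p)\le\frac12\|g\|_2$.

(c) Let $r=\frac{p+q}2$, and write $p=(1+g)r$ and $q=(1-g)r$. Define $g_t$ and $[g]_n$ with respect to $r$. For $t>0$ we have $|g_t|<1$ and $s^p_t-s^q_t=2\nabla g_t/(1-g_t^2)$. Let $\shat$ be the common score. Minimizing the left side below over the value of $\shat_t$ at each point gives
\[p_t\|\shat_t-s^p_t\|^2+q_t\|\shat_t-s^q_t\|^2\ge\frac{p_tq_t}{p_t+q_t}\|s^p_t-s^q_t\|^2=\frac{2r_t\|\nabla g_t\|^2}{1-g_t^2}\ge2r_t\|\nabla g_t\|^2 .\]
Integrating over space and over window $n$ gives $[g]_n^2\le2\eps^2$. Since $\TV(p,q)=\EE_r|g|\le\sqrt{\Var_r(g)}$, the claim follows from \eqref{eq:multiscale} applied to $r$.
\end{proof}

For $k\ge1$ and $K\ge1$, let $\mathcal M_d(k,K)$ be the class of mixtures of at most $k$ distributions on $\RR^d$, each with Poincar\'e constant at most $K$.

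\begin{corollary}\label{cor:mixture}
Every $p\in\mathcal M_d(k,K)$ satisfies $\Hor(p)\le k+2+\frac12\log K$. Hence, if $\shat$ is $\eps$-accurate for $p$,
\[\TV(\phat,p)\le\eta_T+32\eps\sqrt{k+2+\tfrac12\log K}+27\eps^2T .\]
\end{corollary}

\begin{proof}
Write $p=\sum_iw_i\mu^{(i)}$ with $w_i>0$. Let $V\subset L^2(p)$ be the span of the bounded functions $\dd\mu^{(i)}/\dd p$. It contains the constants and has dimension at most $k$. A function $f\in V^\perp$ is centered under every component.

Let $h$ be bounded and $t>0$. Differentiating the Gaussian kernel gives
\[\nabla Q_th(x)=\sqrt{\lambda_t}\;\EE\bigl[G\,h(e^{-t}x+\sqrt{1-e^{-2t}}\,G)\bigr],\qquad G\sim\normal(0,I_d),\]
so $\|\nabla Q_th\|^2\le\lambda_tQ_t(h^2)$. For $f\in V^\perp$, Cauchy--Schwarz and the Poincar\'e inequalities give
\[\EE_{p_t}[f_th]=\sum_iw_i\Cov_{\mu^{(i)}}(f,Q_th)\le\|f\|_2\sqrt{K\,\EE_p\|\nabla Q_th\|^2}\le\sqrt{K\lambda_t}\,\|f\|_2\|h\|_2 .\]
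Therefore
\begin{equation}\label{eq:decay}
\EE_{p_t}f_t^2\le K\lambda_t\,\|f\|_2^2\qquad\text{for all }f\in V^\perp .
\end{equation}
Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $V$ and $V^\perp$. Writing $\Delta_n=\Delta_n^{1/2}(\Pi+\Pi^\perp)\Delta_n^{1/2}$ and using $\Delta_n\preceq B_n$, we get
\[\|\Delta_n\|_{\op}\le\|\Pi\Delta_n\Pi\|_{\op}+\|\Pi^\perp\Delta_n\Pi^\perp\|_{\op}\le\tr(\Pi\Delta_n\Pi)+\min\{1,K\lambda_n\},\]
where $\lambda_0=\infty$. The traces sum to $\dim V-1\le k-1$. In the last term, the indices $n\le\frac12\log K$ contribute at most $1+\frac12\log K$, and the others contribute at most $(1-e^{-2})^{-2}<2$. Theorem~\ref{thm:horizon}(b) gives the second claim.
\end{proof}

\section{Lower bounds under uniform accuracy}\label{app:lower}

This appendix proves Propositions~\ref{prop:minimax-intro} and~\ref{prop:logconcave-intro}. We begin with the latter, since the former uses it.

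\subsection{Log-concave distributions}

\begin{proposition}\label{prop:logconcave}
There is a universal constant $K_0$ with the following property. Let $p$ be a log-concave density on $\RR^d$ with $K:=C_P(p)\ge K_0$, and let $\eps>0$. Then there is a mild reweighting $q$ for which $s^p$ is uniformly $\eps$-accurate and
\[\TV(p,q)\gtrsim\min\{1,\eps\sqrt{\log K}\}.\]
\end{proposition}

\begin{proof}
By a theorem of E.~Milman \cite{Mil09}, there is a universal $c_0\in(0,1]$ such that every log-concave $p$ admits a $1$-Lipschitz function $\phi$ with $\Var_p(\phi)\ge c_0C_P(p)$. Let $v(t):=\EE\Var(\phi(Z_0)\mid Z_t)$, and define $t^\star:=\frac12\log(1+2K)$, so that $K\lambda_{t^\star}=\frac12$.

\emph{Step 1: $\phi$ is uncertain at every scale.} By \eqref{eq:decay} with one component, $v(t^\star)\ge\frac12\Var_p(\phi)$. By Lemma~\ref{lem:dissipation} and \eqref{eq:pointwise} with $L=0$ and $a=t$, we have $v'(t)\le2(1+\lambda_t)v(t)$ for almost every $t$. (This is the usual variance conservation estimate of stochastic localization \cite{CE22}.) Since $\frac{\dd}{\dd t}\lambda_t=-2\lambda_t(1+\lambda_t)$, the product $\lambda_tv(t)$ is nonincreasing. Hence
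\[\lambda_tv(t)\ge c_0/4\qquad\text{for }0<t\le t^\star .\]

\emph{Step 2: many windows carry a bounded statistic.} The law of $Z_0$ given $Z_s$ has Poincar\'e constant at most $1/\lambda_s$. So under this law $\phi$ has variance at most $1/\lambda_s$. Applying the Poincar\'e inequality to the square of the centered function bounds its fourth central moment by $5/\lambda_s^2$. Let $\Phi_s$ be the difference between the values of $\phi$ at two conditionally independent draws from this law. Then
\[\EE\Phi_s^2=2v(s)\le2/\lambda_s,\qquad\EE\Phi_s^4\le16/\lambda_s^2 .\]

Set $\alpha:=\sqrt{c_0/8}$, and let $b$ be the least integer with $e^{-2b}\le\alpha^2/2$. Fix an integer $t\in[b+1,t^\star]$. Let $u=\cos(\alpha\sqrt{\lambda_t}\,\phi)$ and $\tilde u=\sin(\alpha\sqrt{\lambda_t}\,\phi)$, and put
\[w(s):=\EE\Var(u(Z_0)\mid Z_s)+\EE\Var(\tilde u(Z_0)\mid Z_s)=\EE\bigl[1-\cos(\alpha\sqrt{\lambda_t}\,\Phi_s)\bigr].\]
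The inequalities $x^2/2-x^4/24\le1-\cos x\le x^2/2$ give
\[w(t)\ge\alpha^2c_0/4-\alpha^4=\alpha^4,\qquad w(t-b)\le\alpha^2\lambda_t/\lambda_{t-b}\le\alpha^4/2 .\]
Thus $\sum_{n=t-b}^{t-1}([u]_n^2+[\tilde u]_n^2)\ge\alpha^4/2$. So for some $n$ in this range there is a function $u^{(n)}$ with $|u^{(n)}|\le1$ and $[u^{(n)}]_n\ge c_1:=\alpha^2/(2\sqrt b)$. Taking $t=b+1,2b+1,\dots$ produces a set $S$ of $N$ such windows, with $0\notin S$. If $K_0$ is large enough, then $N\gtrsim\log K$.

\emph{Step 3: combining the statistics.} We use a Riesz product, a classical device from the theory of lacunary series \cite{Zyg59}. For independent uniform signs $\xi_n$, let
\[f_\xi:=\frac12+\frac14\operatorname{Im}\prod_{n\in S}\Bigl(1+\frac{\mathrm i\,\xi_nu^{(n)}}{\sqrt N}\Bigr).\]
The product has modulus at most $\sqrt e<2$, so $f_\xi$ takes values in $[0,1]$. Also $\EE_\xi(\xi_nf_\xi)=u^{(n)}/(4\sqrt N)$. By the convexity bound \eqref{eq:signs}, some choice of signs satisfies $\sum_{n\in S}[f_\xi]_n\ge c_1\sqrt N/4$.

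Apply Lemma~\ref{lem:alternative} to this statistic with $L=0$ and $\delta=\min\{\eps/20,\,c_1/(8\sqrt N)\}$. The score $s^p$ is uniformly $\eps$-accurate for the resulting $q$, and
\[\TV(p,q)\ge\delta c_1\sqrt N/4-\delta^2N\ge\delta c_1\sqrt N/8\gtrsim\min\{1,\eps\sqrt{\log K}\}.\qedhere\]
\end{proof}

\subsection{Mixtures}

\begin{proposition}\label{prop:minimax}
For all integers $d,k\ge1$, all $K\ge1$ and all $\eps>0$,
\[\inf_{\mathcal A}\ \sup_{p,\shat}\ \TV(p,\mathcal A(\shat))\asymp\min\{1,\eps\sqrt{k+\log K}\}.\]
Here $\mathcal A$ ranges over maps from scores on $(0,\infty)$ to distributions, and the supremum is over $p\in\mathcal M_d(k,K)$ and scores $\shat$ that are $\eps$-accurate for $p$. The same holds with uniform accuracy.
\end{proposition}

The dependence on $k$ comes from the following construction.

\begin{lemma}[Pairs of modes]\label{lem:pairs}
For every $\ell\ge1$ and $\eps>0$, there are mixtures $p,q$ of $2\ell$ unit-variance Gaussians on $\RR$ such that $s^p$ is uniformly $\eps$-accurate for $q$ and $\TV(p,q)\gtrsim\min\{1,\eps\sqrt\ell\}$.
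\end{lemma}

\begin{proof}
Let $J$ be uniform on $\{1,\dots,\ell\}$, let $\sigma$ be a uniform sign, and let $G\sim\normal(0,1)$, all independent. For a large number $R$, let $p$ be the law of $RJ+\sigma e^J+G$. Define $q$ in the same way, but with $\PP(\sigma=1)=\frac{1+\theta}2$, where $0<\theta\le\frac12$. All expectations below refer to the model for $p$.

Fix $t\ge0$ and let $a_j=e^{j-t}$. Then $p_t$ is the law of $Y=e^{-t}RJ+\sigma a_J+G$, and $q_t/p_t=1+\theta\psi$, where $\psi(y)=\EE[\sigma\mid Y=y]$. By Lemma~\ref{lem:reweight}, the squared score error at time $t$ is at most $2\theta^2\EE\psi'(Y)^2$.

Let $U:=\EE[\sigma\mid Y,J]=\tanh(a_J(\sigma a_J+G))$. Differentiating Bayes' rule and then conditioning on $J$ gives
\[\psi'(Y)=-\Cov(\sigma,G\mid Y)=\EE[a_J(1-U^2)\mid Y]-\Cov(U,G\mid Y).\]
The variable $\sigma a+G$ has density $e^{-a^2/2}\cosh(ax)$ with respect to $\normal(0,1)$. Since $\sech^4\le\sech$, the first term has second moment at most
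\[\EE[a_J^2(1-U^2)^2]\le\frac1\ell\sum_{j=1}^\ell a_j^2e^{-a_j^2/2}\lesssim\frac1\ell .\]
The constant does not depend on $t$, because the $a_j$ form a geometric sequence with ratio $e$.

Since $|U|\le1$ and $\EE G^4=3$, Cauchy--Schwarz bounds the second moment of the second term by $\sqrt{3\,\EE\Var(U\mid Y)}$. We claim that this tends to $0$ as $R\to\infty$, uniformly in $t$. If $e^t\ge\sqrt R$, then $a_J\le e^\ell/\sqrt R$ and $|U|\le a_J(a_J+|G|)$, so $\EE U^2\to0$. If $e^t<\sqrt R$, let $\widehat J$ be the integer nearest to $e^tY/R$. Then $|e^tY/R-J|\le e^\ell/R+|G|/\sqrt R$, so $\EE\Var(U\mid Y)\le4\PP(\widehat J\ne J)\to0$.

Hence, for large $R$, the squared score error is $O(\theta^2/\ell)$ at all times. At $t=0$ and for large $R$,
\[\TV(p,q)=\tfrac\theta2\EE|\psi(Y)|\ge\tfrac\theta2\EE[\sigma\operatorname{sign}(Y-R\widehat J)]\ge\tfrac\theta2\bigl(1-2\PP(|G|\ge e)-2\PP(\widehat J\ne J)\bigr)\ge\tfrac\theta3 .\]
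It remains to take $\theta=\min\{\frac12,c\,\eps\sqrt\ell\}$ for a small universal $c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
For the upper bound, let $\mathcal A(\shat)$ be any $q\in\mathcal M_d(k,K)$ for which $\shat$ is $\eps$-accurate. Then $\frac{p+q}2\in\mathcal M_d(2k,K)$, so Theorem~\ref{thm:horizon}(c) and Corollary~\ref{cor:mixture} apply.

For the lower bound, suppose $p,q\in\mathcal M_d(k,K)$ and $s^p$ is uniformly $\eps$-accurate for $q$. Then $\mathcal A(s^p)$ is at distance at least $\frac12\TV(p,q)$ from one of them. We have three such pairs.
\begin{itemize}
\item Two Gaussians with covariance $I_d$ and means at distance $\eps$ satisfy $\TV(p,q)\gtrsim\min\{1,\eps\}$.
\item For $k\ge2$, apply Lemma~\ref{lem:pairs} with $\ell=\lfloor k/2\rfloor$ and take the product with $\normal(0,I_{d-1})$. This gives $\TV(p,q)\gtrsim\min\{1,\eps\sqrt k\}$.
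\item For $K\ge3K_0$, apply Proposition~\ref{prop:logconcave} to $p=\normal(0,\frac K3I_d)$. This gives $\TV(p,q)\gtrsim\min\{1,\eps\sqrt{\log K}\}$. Since $\frac12\le q/p\le\frac32$, we have $C_P(q)\le3C_P(p)=K$.
\end{itemize}
The largest of the applicable bounds has the claimed order.
\end{proof}

\section{The second-order term}\label{app:second}

Finally, we check that the term $\eps^2T$ is needed. In the example, the sampler slowly leaks mass into a region where the score is barely constrained. For a related failure of Langevin dynamics under $L^2$ score error, see \cite{CCSW26}.

\begin{proposition}\label{prop:second}
Let $p=\nu=\normal(0,1)$ and $0<\eps\le1$. There is a Lipschitz, uniformly $\eps$-accurate score for which $\TV(\phat,p)\gtrsim\min\{1,\eps^2T\}$ for all $T$.
\end{proposition}

Here $\eta_T=0$ and $\Hor(p)\le3$. By Lemma~\ref{lem:reweight} and \eqref{eq:multiscale}, every mild reweighting whose score is $O(\eps)$-accurate for $p$ lies within $O(\eps)$ of $p$, and likewise $\omega(p,f,\eps)\lesssim\eps$ for all $f:\RR\to[0,1]$. So when $1/\eps\ll T\le1/\eps^2$, the remainders in Theorems~\ref{thm:backward} and~\ref{thm:instance}(a) have the right order.

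\begin{proof}
Let $\Psi(x)=\int_0^xe^{y^2/2}\dd y$, $h=1+\eps^2\sqrt{1+\Psi^2}$ and $\zeta=h'/h$. Set $\shat_t(x)=-x+\zeta(x)$. Since $|h'|\le\eps^2e^{x^2/2}$,
\[\EE_p\zeta^2\le\frac{\eps^2}{\sqrt{2\pi}}\int_{\RR}\frac{|h'|}{h^2}\,\dd x\le\eps^2 .\]
Let $\mathcal Lu=u''-xu'$. Then $\mathcal L\Psi=0$, so $\mathcal Lh=\eps^2\Psi'^2(1+\Psi^2)^{-3/2}\ge0$. As $|x|\to\infty$, we have $\zeta(x)=x+O(1/|x|)$ and $\mathcal Lh/h\to0$. Hence $\zeta'=\zeta(x-\zeta)+\mathcal Lh/h$ is bounded, and $\shat$ is Lipschitz.

The learned process $Y$ has generator $\mathcal L+2\zeta\partial_x$, which maps $1/h$ to $-\mathcal Lh/h^2$. This function is nonpositive, and it is at most $-c\eps^2$ on $[-1,1]$ for a universal $c>0$. For $u\le1/(2\eps^2)$, Girsanov's theorem and Pinsker's inequality show that the law of $Y_u$ is within $\frac12$ of $p$ in total variation. Thus $\PP(|Y_u|\le1)\ge\frac16$ for these $u$. Since $1/h$ takes values in $[0,1]$, Dynkin's formula gives
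\[\TV(\phat,p)\ge\EE\frac1{h(Y_0)}-\EE\frac1{h(Y_T)}\ge\frac{c\eps^2}6\min\Bigl\{T,\frac1{2\eps^2}\Bigr\}.\qedhere\]
\end{proof}

\end{document}
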